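Claude

*Autonomous unpublished manuscript*

Note

# Strong Proximinality and Metric Projections at the Critical Codimension

Let $X$ be a real Banach space and $B$ a bounded linear map of $X$ onto $\mathbb R^m$. A *polyhedron of $B$* is a set $K=\{x:Bx\le c\}$ or $K=\{x:Bx=c\}$, where $c\in\mathbb R^m$ and the inequality is read coordinatewise. Its metric projection is
$$P_K(z):=\{x\in K:\|z-x\|=\operatorname{dist}(z,K)\}.$$
For a finite-dimensional space whose unit ball is a polytope, Li [9] deduced from Hoffman's theorem [6] that
$$\|z-x\|\ge \operatorname{dist}(z,K)+\beta\operatorname{dist}(x,P_K(z))\qquad\text{for } x\in K,\ z\in X,\tag{1}$$
with $\beta>0$ determined by $B$ and $X$. The Lipschitz continuity of $P_K$ follows.

For other norms we consider the qualitative form of (1). A sequence $x_n\in K$ is *minimizing* for $z$ if $\|z-x_n\|\to\operatorname{dist}(z,K)$. The set $K$ is *strongly proximinal* if, for every $z$, we have $P_K(z)\ne\emptyset$ and $\operatorname{dist}(x_n,P_K(z))\to0$ along every minimizing sequence. It is *strongly Chebyshev* if all minimizing sequences converge, in which case $P_K$ is single-valued and continuous. A property holds for *generic* $B$ if it holds on a dense $G_\delta$ set of operators.

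We determine exactly how many constraints are compatible with these properties in every equivalent norm on $\ell_q$ or $L_q[0,1]$, $1<q<\infty$. For $m\ge2$ constraints the critical exponent is
$$q_m:=\frac{m+1}{m-1},$$
and the main result is a construction which works at this exponent itself. Since $q_3=2$, it settles the case of Hilbert space. In every equivalent norm on $\ell_2$, two generic constraints define strongly Chebyshev sets. In a suitable one, no three independent constraints define a strongly proximinal set.

A continuous convex function $g$ is *strongly subdifferentiable* at $\varphi$ if $(g(\varphi+\delta\psi)-g(\varphi))/\delta$ tends to its limit $g'(\varphi;\psi)$ uniformly for $\|\psi\|\le1$ as $\delta\downarrow0$. This is weaker than Fréchet differentiability. If a sum of two continuous convex functions has this property, so does each summand.

**THEOREM 1.** *Let $m\ge2$, and let $X$ be a separable Banach space such that some bounded operator from $\ell_{q_m}$ to $X$ is not compact. Then $X$ has an equivalent norm with the following properties.*

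*(a) The points of strong subdifferentiability of the dual norm meet every $m$-dimensional subspace of $X^*$ in a Lebesgue null set.*

*(b) If $B$ maps $X$ onto $\mathbb R^r$ and $r\ge m$, then no polyhedron of $B$ is strongly proximinal.*

*(c) If $X$ is reflexive, then $P_{\ker B}$ has no continuous selection for generic $B:X\to\mathbb R^m$.*

A much shorter argument shows that the exponent cannot be lowered.

**THEOREM 2.** *Let $X$ be infinite-dimensional, separable and reflexive, and let $m\ge1$. Suppose that there are an equivalent norm $|\cdot|$ on $X^*$ and constants $p>(m+1)/2$ and $C$ such that*
$$\limsup|\varphi+\psi_n|^p\le|\varphi|^p+C\limsup|\psi_n|^p\tag{2}$$
*for all $\varphi\in X^*$ and all weakly null sequences $(\psi_n)$. Then, in any given equivalent norm on $X$, all polyhedra of a generic $B:X\to\mathbb R^m$ are strongly Chebyshev.*

**COROLLARY 3.** *Let $1<q<\infty$ and $m\ge2$. For $X=\ell_q$ the following are equivalent.*

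*(i) $q<q_m$.*

*(ii) In every equivalent norm, all polyhedra of a generic $B:X\to\mathbb R^m$ are strongly Chebyshev.*

*(iii) In every equivalent norm, some subspace of codimension $m$ is strongly proximinal.*

*(iv) In every equivalent norm, $P_{\ker B}$ has a continuous selection for generic $B:X\to\mathbb R^m$.*

*The same holds for $X=L_q[0,1]$, with $\max\{q,2\}$ in place of $q$ in (i).*

**COROLLARY 4.** *There is an equivalent norm on $\ell_2$ whose points of Fréchet differentiability form a null set in every three-dimensional subspace. No equivalent norm has this property for all two-dimensional subspaces.*

Besides textbook facts, we use one result, taken from [4].

**THE EWALD–LARMAN–ROGERS THEOREM.** *The directions of the line segments in the boundary of a convex body in $\mathbb R^n$, $n\ge2$, form a null subset of the unit sphere.*

*Remark.* It may help to describe the construction for Theorem 1 first. Put $d=m-1$ and $p=1+d/2$, the exponent conjugate to $q_m$. For $t\in\ell_p$, let $t^{<j}=(t_1,\dots,t_{j-1},0,0,\dots)$. We use a convex function on $\mathbb R^d\times\ell_p$ of the form
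$$\sup_j\{G(t^{<j})+\varepsilon|t_j|+2\theta\cdot\theta_j-|\theta_j|^2\}.$$
Its $j$th term exceeds $|\theta|^2+G(t)$ only on a ball of volume about $|t_j|^{d/2}$, and only if $G(t)-G(t^{<j})<\varepsilon|t_j|$. We must keep these balls from filling any $d$-dimensional plane. For $G=\sum|t_j|^p$, the coordinates of each dyadic size can cover a fixed volume, because $d/2=p-1$, so the total is unbounded. We therefore make $G$ grow faster once many dyadic sizes have been used. Since $t$ varies along the plane, this must be done separately in smaller and smaller cubes, without losing a constant factor at each subdivision. The two kinds of step below serve these two purposes.

We keep these values of $d$ and $p$ until Theorem 1 is proved. Set
$$L=200m,\qquad M=L^{9(2p+7)},\qquad s_k=\exp(-L^k),\qquad \eta_n=2^{-n}.$$
The letter $C$ denotes positive constants that depend only on $m$, and $|\cdot|$ applied to a set is Lebesgue measure. We consider only integers $n\ge n_0$, where $n_0$ is large in terms of these constants. In particular, quantities growing exponentially in $n$ are negligible compared with the fixed negative powers of $s_{8n-1}$ that occur.

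The *cells of level $n$* are the cubes of side $M^{-n}$ in the standard subdivision of $[0,1]^d$. Let $\Gamma$ consist of the points of $[0,1]^d$ which, for every $n\ge n_0$, are at distance at least $\eta_nM^{-n}$ from the boundaries of these cells. Then $|\Gamma|\ge9/10$. Fix a sequence $(\theta_j)$ in $\Gamma$ having every point of $\Gamma$ as a cluster point. For a cell $Q$, we write $j\in Q$ if $\theta_j\in Q$.

For a finitely supported $t$ with $\|t\|_p\le1$, put
$$\mu_i=|t_i|^p,\qquad T_i=\sum_{j\ge i}\mu_j,\qquad \partial_i=\partial/\partial\mu_i.$$
Derivatives are taken at points of $\mathbb R^N$ with nonzero coordinates, and no estimate depends on $N$. A prime on a function of $t$ denotes differentiation along an arbitrary line. Thus $\mu_i''\ge0$ and $(\mu_i')^2=\frac p{p-1}\mu_i\mu_i''$. We say that $F$ *has weights $u_i$* at $t$ if
$$\partial_iF\ge u_i\quad\text{for all } i,\qquad F''\ge\sum_iu_i\mu_i''\quad\text{along all lines through } t.$$

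Let $Q$ be a cell of level $n$, and let $8n\le k\le8n+11$. Write $a=s_{k+3}$, $b=s_k$, $\eta=\eta_n$, and
$$\gamma_i=\begin{cases}1,&i\in Q,\\ \eta^2|Q|,&i\notin Q,\end{cases}\qquad R_i=\sum_{j\ge i}\gamma_j\mu_j,\qquad \zeta_i=\min\{1,(T_i^{1/p}/a)^{1/2}\}.$$
A *step* with these data consists of a cell $Q^+$ and two functions $H,\omega$ of $t$.

In an *amplitude step*, $Q^+=Q$. With $\chi(y)=\sqrt y/(1+y)$ and a constant $0<\kappa\le1/8$, define
$$D(s)=\frac1s\sum_{j\in Q}\mu_j\,\chi\Big(\frac{|Q||t_j|}s\Big)e^{-R_j/s},\qquad I(s)=\int_{[a,b]\cap[s,\infty)}D(v)\frac{dv}v,$$
$$w(s)=e^{\kappa I(s)},\qquad H=-\int_0^b(w(s)-1)\,ds,\qquad \omega=w(a).$$

In a *subdivision step*, $Q^+\subset Q$ is a cell of level $n+1$, and
$$A(s)=\sum_{j\in Q^+}(e^{-R_{j+1}/s}-e^{-R_j/s}),$$
$$H=\frac1{\log(b/a)}\int_a^b\log(\eta+A(s))\,ds,\qquad \omega=\frac1{\log(b/a)}\int_a^b\frac{1+\eta}{\eta+A(s)}\frac{ds}s.$$
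The functions $A(s)$ for the $M^d$ choices of $Q^+$ have sum at most $1$. Hence Jensen's inequality gives
$$\sum_{Q^+}1/\omega\le1+M^d\eta.\tag{3}$$
In both kinds of step, $H$ and $\omega$ are $C^1$ in $t$, and $C^2$ off the coordinate hyperplanes.

**LEMMA 5.** *For a suitable $\kappa$ depending only on $m$, every step satisfies $|H|\le2b$, $\omega\ge1$ and*
$$|\partial_iH|\le C\eta^{-1}\gamma_i(b/R_i)^{1/8}e^{-R_i/4b}.\tag{4}$$
*Moreover, $H$ has weights $u_i\ge-\gamma_i$ such that*

*(i) $u_i\ge(1-2\zeta_i)\omega-1$ if $i\in Q^+$;*

*(ii) $u_i\ge-b$ if $T_i\ge\sqrt b$;*

*(iii) $u_i\ge\gamma_i(\frac12w(R_i)-1)$ in an amplitude step.*

*Proof.* Let $Y$ stand for $D(s)$ or $A(s)$. Since $\gamma_j\mu_j=R_j-R_{j+1}$, comparison with an integral gives $0\le Y\le1$. Let $D_i$ be the part of the sum $D$ with $j\le i$, and $A_i$ the part of $A$ with $j<i$. Both are at most $e^{-R_i/2s}$. Put $h(\mu)=\mu\chi(|Q|\mu^{1/p}/s)$ and $\chi_i=\chi(|Q||t_i|/s)$. The derivatives of $h$ satisfy $|\dot h(\mu_i)|+\mu_i|\ddot h(\mu_i)|\le C\chi_i$, and
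$$\partial_iD=\frac{\gamma_i}s\big(1_{i\in Q}\dot h(\mu_i)e^{-R_i/s}-D_i\big),\qquad \partial_iA=\frac{\gamma_i}s\big(1_{i\in Q^+}e^{-R_i/s}-A_i\big).\tag{5}$$
Consequently, for $i\le l$,
$$|\partial_iY|\le C\gamma_is^{-1}e^{-R_i/2s},\qquad |\partial_i\partial_lY|\le C\gamma_i\gamma_ls^{-2}e^{-R_i/2s},\tag{6}$$
with one exception. For $i\in Q$, the derivative $\partial_i^2D$ has an *extra term* of modulus at most $C\chi_ie^{-R_i/s}/(s\mu_i)$.

Put $\hat R_i=\max\{R_i,a\}$ and $\Psi(y,z)=\max\{y,z\}^{-7/8}\min\{y,z\}^{-1/8}$. For any numbers $v_i\ge0$ we have
$$\sum_{i,l}\gamma_i\gamma_l\min\{v_i,v_l\}\Psi(\hat R_i,\hat R_l)|\mu_i'\mu_l'|\le C\sum_i\gamma_i\zeta_iv_i\mu_i''.\tag{7}$$
This is Schur's test. Indeed,
$$|\mu_i'\mu_l'|\le C\big(\mu_i''\mu_l(R_i/R_l)^{1/2}+\mu_l''\mu_i(R_l/R_i)^{1/2}\big),$$
$$\sum_l\gamma_l\mu_l\Psi(\hat R_i,\hat R_l)R_l^{-1/2}\le\int_0^\infty\Psi(\hat R_i,y)y^{-1/2}dy=C\hat R_i^{-1/2},$$
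and $(R_i/\hat R_i)^{1/2}\le\zeta_i$.

Consider an amplitude step. For the moment all constants are independent of $\kappa$. The function $w$ is nonincreasing, $w(b)=1$, and
$$w(s)\le(R/s)^{1/8}w(R)\qquad\text{for } s\le R.\tag{8}$$
Thus $|H|\le2b$, and the mean $\bar w(s)=s^{-1}\int_0^sw$ lies between $w(s)$ and $2w(s)$. By Fubini's theorem,
$$\partial_iH=-\kappa\int_a^b\bar w\,\partial_iD\,ds,\qquad \partial_i\partial_lH=-\kappa\int_a^b\bar w\,\partial_i\partial_lD\,ds-\kappa^2\int_0^bw\,\partial_iI\,\partial_lI\,ds.\tag{9}$$
Now (4) follows from (6) and (8).

Put $v_i=w(R_i)e^{-R_i/8b}$, which is nondecreasing in $i$. By (8) and the bound $\int_0^z\chi(y)\,dy/y\le C\min\{1,\sqrt z\}$,
$$\int_a^b\bar w\,\chi_i\,e^{-R_i/s}\frac{ds}s\le C\zeta_iv_i.\tag{10}$$
Also $D_i\ge D-R_i/s$. Integrating only over $s\ge R_i$, we get
$$\kappa\int_a^b\bar wD_i\frac{ds}s\ge w(R_i)-1-\kappa\zeta_iw(R_i).$$
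Together with (5), (9) and (10), this yields
$$\partial_iH\ge\gamma_i\big((1-C\kappa\zeta_i)w(R_i)-1\big).$$

Next, (6) gives
$$|\partial_iI(s)|\le C\gamma_ie^{-R_i/4b}/\max\{s,\hat R_i\}.\tag{11}$$
Let $i\le l$, and leave aside the extra term. By (6) and (8), the first integral for $\partial_i\partial_lH$ in (9) has modulus at most $C\gamma_i\gamma_lv_i/\hat R_i$. Split the second at $\hat R_l$ and $\hat R_i$. By (8) and (11), its modulus is at most $C\gamma_i\gamma_lv_i\Psi(\hat R_i,\hat R_l)$. We apply (7) to these terms and (10) to the extra terms. It follows that $H$ has the weights
$$u_i=\partial_iH-C\kappa\gamma_i\zeta_iv_i.$$
Fix $\kappa$ so small that $u_i\ge\gamma_i((1-\frac12\zeta_i)w(R_i)-1)$. This proves $u_i\ge-\gamma_i$ and (iii). It also proves (i), because $w(R_i)=\omega$ when $\zeta_i<1$.

Consider a subdivision step. The bounds for $H$ and $\omega$ are immediate, and (4) follows from (6). Since $A_i\le A\le1$, formula (5) gives $\gamma_i+\partial_iH\ge\gamma_i\eta/2$ for all $i$. For $i\in Q^+$ it gives
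$$1+\partial_iH\ge e^{-R_i/a}\omega\ge(1-\zeta_i)\omega.$$
Put $v_i=e^{-R_i/8b}$. By (6),
$$|\partial_i\partial_lH|\le\frac{C\gamma_i\gamma_lv_i}{\eta^2\log(b/a)\,\hat R_i}\qquad\text{for } i\le l.$$
Since $\log(b/a)\ge L^{8n}$ is much larger than $\eta^{-3}$, (7) shows that $H$ has the weights $u_i=\partial_iH-\frac12\eta\gamma_i\zeta_iv_i$. These satisfy $u_i\ge-\gamma_i$ and (i).

Finally, $T_i\ge\sqrt b$ implies $R_i\ge\eta^2|Q|\sqrt b\ge b^{3/4}$. In either kind of step, (4) then gives $u_i\ge-C\eta^{-1}\exp(-b^{-1/4}/8)\ge-b$. ∎

We now combine the steps. Fix $\theta\in\Gamma$, and let $Q_n(\theta)$ be its cell of level $n$. For each $\iota\in\{0,\dots,7\}$ we form a *chain* of steps, with indices $k=k_0,k_0+4,k_0+8,\dots$, where $k_0=8n_0+\iota$:

- step $8n+\iota$ is the amplitude step for $Q_n(\theta)$;
- step $8n+\iota+4$ is the subdivision step from $Q_n(\theta)$ to $Q_{n+1}(\theta)$.

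Thus every integer $k\ge8n_0$ is the index of an amplitude step in exactly one chain. Within a chain, denote the objects of step $k$ by $Q^k,\eta^{(k)},H_k,\omega_k$. Define functions of $t$ by
$$W_{k_0}=\frac1{|Q^{k_0}|},\qquad \frac1{W_{k+4}}=\frac1{W_k\omega_k}+\eta^{(k)}|Q^{k+4}|.\tag{12}$$
Then
$$1\le W_k\le\frac1{\eta^{(k)}|Q^k|},\qquad W_{k+4}\le W_k\omega_k.\tag{13}$$
Let $G_\theta(t)$ be the sum, over the eight chains, of the uniformly convergent series
$$\sum_i\mu_i+W_{k_0}\sum_{i\in Q^{k_0}}\mu_i+\sum_kW_kH_k.\tag{14}$$
Put $r_0=\frac12s_{8n_0+8}$.

**LEMMA 6.** *On the finitely supported $t$ with $\|t\|_p<2r_0$, the functions $G_\theta$ are uniformly bounded, convex, and nondecreasing in each $|t_i|$. They satisfy*
$$G_\theta(t)-G_\theta(t^{<j})\ge\tfrac12T_j,\qquad \Big|\frac{\partial G_\theta}{\partial t_i}\Big|\le C_0|t_i|^{1/4},\qquad |G_\theta-G_{\tilde\theta}|\le\tfrac12|\theta-\tilde\theta|^2,\tag{15}$$
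*where $C_0$ is independent of $\theta,t,i$. If $k\ge8n_0$ and $T_j<\sqrt{s_k}$, then, in the notation of the amplitude step $k$ and its chain,*
$$G_\theta(t)-G_\theta(t^{<j})\ge C^{-1}W_k\,w(R_j)R_j-2s_{k+3}.\tag{16}$$

*Proof.* We work in one chain, and first show that the variation of $W_k$ is harmless. Put $Z^2=\sum\mu_i''$, so that $\sum|\mu_i'|\le CZ$. Let $\|F\|_*$ be the least common bound for $|F|$, $|\partial_iF|$, $|F'|/Z$ and $|F''|/Z^2$. By (6), including the extra term, $\|Y\|_*\le Ca^{-2}$ for $s\ge a$. The chain rule gives $\|1/\omega_k\|_*\le s_{k+3}^{-9}$. By induction from (12), and then by (13),
$$\|1/W_k\|_*\le s_{k-1}^{-10},\qquad \|W_k\|_*\le s_{k-1}^{-24}.\tag{17}$$
On the other hand, $|H_k|\le2s_k$. Since $\sum\gamma_i\mu_iR_i^{-1/4}\le C$, (4) and the Cauchy–Schwarz inequality give $|H_k'|\le Cs_k^{1/8}Z/\eta^{(k)}$. Recall that $s_k=s_{k-1}^L$ and $L\ge400$. By the product rule, $W_kH_k$ has the weights $W_ku_{k,i}-s_{k-1}$, where the $u_{k,i}$ come from Lemma 5.

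Take a partial sum of (14) containing at least one step, and fix $i$. Let $l$ be the last step in it with $T_i<\sqrt{s_l}$. Such a step exists by the choice of $r_0$. For $k>l$, Lemma 5(ii) gives $W_ku_{k,i}\ge-W_ks_k$. For $k<l$ we have $T_i<\sqrt{s_{k+4}}$, so $\zeta_i\le s_{k+3}$ in step $k$. Lemma 5 and (13) then give
$$W_ku_{k,i}\ge(1-2s_{k+3})W_{k+4}1_{i\in Q^{k+4}}-W_k1_{i\in Q^k}-\eta^{(k)}.$$
The main terms telescope, and all error terms together are less than $1/2$. Hence the partial sum has $i$th weight at least
$$\tfrac12+W_l(\gamma_i+u_{l,i})\ge\tfrac12,\tag{18}$$
where $\gamma_i$ refers to step $l$. The partial sums are $C^1$, and a dense set of lines meets the coordinate hyperplanes in finitely many points. So (18) proves convexity, monotonicity and the first inequality in (15).

By (4) and $R_i\ge\gamma_i\mu_i$,
$$|\partial H_k/\partial t_i|\le Cs_k^{1/8}|t_i|^{7p/8-1}/\eta^{(k)}.$$
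Since $7p/8-1\ge1/4$, the second inequality in (15) follows by termwise differentiation, using (13) and (17).

For the third, let $n$ be the first level at which $\theta$ and $\tilde\theta$ lie in different cells. Then $|\theta-\tilde\theta|\ge\eta_nM^{-n}$. The two series differ only in terms $W_kH_k$ with $k\ge8n-4$ and, if $n=n_0$, in the second term of (14). These terms have total size much less than $(\eta_nM^{-n})^2$.

To prove (16), stop the series at step $k$. The remainder is at most $s_{k+3}$ in modulus. Join $t^{<j}$ to $t$ by multiplying all $\mu_i$ with $i\ge j$ by a common factor in $[0,1]$. Along this path $W_k$ changes by a factor of at most $2$, by (13) and (17). For the fixed value $s=R_j(t)$, the quantity $w(s)$ changes by a factor of at most $C$, by (11). For $i\ge j$ we have $l=k$ in (18). By Lemma 5(iii), the $i$th weight along the path is therefore at least $C^{-1}W_k\gamma_iw(R_j)$, evaluated at $t$. Integration gives (16), since the other chains have nonnegative increments. ∎

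By boundedness and convexity, the functions $G_\theta$ extend to the ball $\|t\|_p<r_0$ of $\ell_p$ with a common Lipschitz constant. The next lemma is the main estimate.

**LEMMA 7.** *There is an $\varepsilon\in(0,1)$ with the following property. Let $t(\theta)=t^0+\sum_{l=1}^d\theta^{(l)}t^l$, where the $\theta^{(l)}$ are the coordinates of $\theta$ and $\|t^l\|_p<r_0/m$ for $0\le l\le d$. Then the points $\theta\in\Gamma$ at which $t=t(\theta)$ satisfies*
$$G_\theta(t)-G_\theta(t^{<j})+\tfrac12|\theta-\theta_j|^2>\varepsilon|t_j|\qquad\text{for all } j\tag{19}$$
*form a set of measure at least $1/2$.*

*Proof.* Say that $j$ *covers* $\theta$ if the inequality in (19) fails. By monotonicity, $j$ then covers $\theta$ also for each truncation $t^{<N}$ with $N>j$. By Fatou's lemma, we may assume that the $t^l$ are finitely supported. We first show that in most cells the steps hardly vary with $\theta$. Put
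$$\alpha_i=\max_l|t_i^l|,\qquad S_j=\sum_{i\ge j}\alpha_i^p,\qquad \sigma_n=s_{8n+14},\qquad \Lambda=\Lambda_n=L^{9n}.$$
At most $\Lambda$ dyadic intervals $(2^{-h-1},2^{-h}]$ meet $[\sigma_n,1]$. Call a cell $Q$ of level $n$ *good* if it contains a point $\theta_Q$ such that, whenever $S_j\ge\sigma_n$,
$$T_j(t(\theta_Q))\ge\tfrac12\Lambda^{-2p}S_j,\qquad \sum_{i\ge j,\ i\in Q}\alpha_i^p\le2\Lambda^2|Q|S_j.\tag{20}$$

For fixed $j$, one of the tails $(t_i^l)_{i\ge j}$ has norm at least $(S_j/m)^{1/p}$. Apply a functional norming this tail to $(t_i(\theta))_{i\ge j}$. The result is a real affine function of $\theta$ with a coefficient at least that large. Hence $T_j(t(\theta))<\Lambda^{-2p}S_j$ only on a subset of $[0,1]^d$ of measure at most $C\Lambda^{-2}$. Use this for the last $j$ with $S_j$ in each dyadic interval. For the second condition in (20), use Markov's inequality for the first such $j$. Thus the cells of level $n$ that are not good have total measure at most $C/\Lambda_n$. In those cells choose $\theta_Q$ arbitrarily. A star will denote evaluation at $t(\theta_Q)$.

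Let $Q$ be good. Since $R_j\ge\eta^2|Q|T_j$, (20) implies
$$\sum_{i\ge j}\gamma_i\alpha_i^p\le\Lambda^{2p+3}R_j^*+\sigma_n\qquad\text{for all } j.$$
Put $\Delta_i=\sup_{\theta\in Q}|\mu_i(t(\theta))-\mu_i^*|$. Then $\Delta_i\le CM^{-n}\alpha_i^p$, and $M^{-n}=\Lambda^{-2p-7}$. Therefore
$$\sum_{i\ge j}\gamma_i\Delta_i\le\Lambda^{-3}(R_j^*+\sigma_n)\qquad\text{for all } j.\tag{21}$$
For $\theta\in Q$, we have $R_i\ge R_i^*/2-\sigma_n$ on the segment from $\mu^*$ to $\mu(t(\theta))$. By (6), (21) and summation by parts,
$$|Y(t(\theta))-Y^*|\le\frac Cs\sum_i\gamma_i\Delta_ie^{-R_i^*/4s}\le C\Lambda^{-3}\qquad\text{for } s\ge\sigma_n.$$
Both $\log(b/a)$ and $1/\eta$ are at most $\Lambda$. Hence, in every step with cell $Q$ and at every point $t(\theta)$ with $\theta\in Q$,
$$|\log(\omega/\omega^*)|\le\Lambda^{-1},\qquad |\log(w(s)/w^*(s))|\le\Lambda^{-1},\tag{22}$$
the second inequality referring to amplitude steps.

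In each chain, define functions of $\theta$, almost everywhere on $[0,1]^d$, by
$$\beta_{k_0}=1,\qquad \beta_{k+4}=\frac{\beta_k|Q^k|}{\omega_k^*|Q^{k+4}|}+\eta^{(k)},$$
where the star refers to $Q^k$. The function $\beta_k$ is constant on each cell $Q^k$. By (3), the mean of $\beta_{k+4}$ over that cell is at most $(1+M^d\eta^{(k)})\beta_k+\eta^{(k)}$. Also $\prod_k(1+M^d\eta^{(k)})\le2$. Thus $\int(\beta_k+1)\le4$, and the maximal inequality for nonnegative supermartingales gives $|\{\sup_k\beta_k>320\}|\le1/80$.

In a subdivision step, Jensen's inequality gives $\int\sqrt{\beta_{k+4}}\le\int\sqrt{\beta_k}+2(M^d\eta^{(k)})^{1/2}$. In an amplitude step, $\sqrt{\beta_{k+4}}\le\sqrt{\beta_k/\omega_k^*}+\sqrt{\eta^{(k)}}$. Summation yields
$$\sum_{\text{amplitude steps } k}\int\sqrt{\beta_k}\,\big(1-(\omega_k^*)^{-1/2}\big)\,d\theta\le2.\tag{23}$$

Let $\Omega$ consist of those $\theta\in\Gamma\setminus\{\theta_1,\theta_2,\dots\}$ which lie only in good cells and satisfy $\sup_k\beta_k\le320$ in all eight chains. Then $|\Omega|\ge3/4$. By (12) and (22),
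$$W_k(t(\theta))\,|Q^k|\ge1/(2\beta_k(\theta))\qquad\text{for } \theta\in\Omega.\tag{24}$$
It remains to show that the covered part of $\Omega$ has measure at most $C\varepsilon^{d/2}$.

Suppose that $j$ covers $\theta\in\Omega$, and write $t=t(\theta)$. Then $t_j\ne0$, so $s_{k+2}<|t_j|\le s_{k+1}$ for a unique $k\ge8n_0$. Consider the amplitude step $k$, with cell $Q\ni\theta$. We have
$$|\theta-\theta_j|^2\le2\varepsilon|t_j|,\tag{25}$$
and hence $j\in Q$ by the definition of $\Gamma$. By (15),
$$s_{k+2}^p\le R_j\le T_j\le2s_{k+1}.$$
So (21) gives $\frac12\le R_j/R_j^*\le2$, and $[R_j^*,2R_j^*]\subset[a,b]$. Now (16), (8), (22) and (24) give
$$|Q||t_j|\ge C^{-1}\lambda_jR_j^*,\qquad\text{where } \lambda_j=w^*(R_j^*)/\beta_k\ge1/320.\tag{26}$$

Fix $k$ and $Q$. For each $j$, let $E_j$ be the set of points of $\Omega\cap Q$ covered by $j$ in this way. We consider only those $j$ with $E_j\ne\emptyset$, and use $d/2=p-1$.

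If $\Delta_j>\mu_j^*$, then $\mu_j\le2\Delta_j$ on $E_j$. Since $|t_j|^{d/2}=\mu_j/|t_j|$, (25) and (26) give
$$|E_j|\le C\varepsilon^{d/2}|Q|\,\Delta_j/R_j^*.$$
Group these $j$ according to the dyadic size of $R_j^*$. By (21), their total contribution is at most $C\varepsilon^{d/2}|Q|\Lambda^{-2}$.

If $\Delta_j\le\mu_j^*$, then $|t_j|\le2|t_j^*|$ on $E_j$. Hence $y_j:=|Q||t_j^*|/R_j^*$ is at least $C^{-1}\lambda_j$, and
$$|E_j|\le C\varepsilon^{d/2}|Q|\frac{\mu_j^*}{R_j^*y_j}\le C\varepsilon^{d/2}|Q|\,\lambda_j^{-1/2}\frac{\mu_j^*}{R_j^*\sqrt{y_j}}.$$
For $s\in[R_j^*,2R_j^*]$, the last fraction is at most $C$ times the $j$th term of $D^*(s)$, and $w^*(s)\le w^*(R_j^*)$. These $j$ therefore contribute at most
$$C\varepsilon^{d/2}|Q|\sqrt{\beta_k}\int_a^b\frac{D^*(s)}{\sqrt{w^*(s)}}\frac{ds}s=\frac{2C}\kappa\,\varepsilon^{d/2}|Q|\sqrt{\beta_k}\,\big(1-(\omega_k^*)^{-1/2}\big).$$

Sum over $Q$ and $k$, using (23). The total is at most $C\varepsilon^{d/2}$, which is at most $1/4$ for small $\varepsilon$. ∎

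*Proof of Theorem 1.* For $\theta\in\mathbb R^d$ and $\|t\|_p<r_0$, define the Lipschitz convex function
$$f(\theta,t)=\sup_j\{G_{\theta_j}(t^{<j})+\varepsilon|t_j|+2\theta\cdot\theta_j-|\theta_j|^2\}.$$
Suppose that $\theta\in\Gamma$ and $t$ satisfy (19). By (15), every term of the supremum is strictly less than $|\theta|^2+G_\theta(t)$. The terms converge to this value along any subsequence with $\theta_j\to\theta$. Let $(e_j)$ be the unit vectors. We claim that, for all small $\delta>0$,
$$\limsup_j\,[f(\theta,t+\delta e_j)-f(\theta,t)]\ge\varepsilon\delta,\qquad \limsup_jf'((\theta,t);(0,e_j))\le0.\tag{27}$$
The first inequality follows by using the $j$th term along such a subsequence. For the second, the $j$th term stays below the supremum near $(\theta,t)$. By (15), the other terms increase by at most $C_0\delta(|t_j|+\delta)^{1/4}$ when $\delta e_j$ is added to $t$. So the derivative is at most $C_0|t_j|^{1/4}$.

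Restrict the given noncompact operator to a suitable block basis. We obtain $J:\ell_{q_m}\to X$ such that $(Je_j)$ is a seminormalized basic sequence. Extend its biorthogonal functionals to a bounded sequence $\psi_j\in X^*$. After passing to a subsequence and subtracting a weak\* limit, we have $J^*\psi_j=e_j$ and $\psi_j\to0$ weak\*.

The affine functions supporting $f$ at points with $|\theta|<m$ have coefficients in a bounded subset of $\mathbb R\times\mathbb R^d\times\ell_{q_m}$. Let $g$ be the support function of this subset, so that $g(1,\theta,t)=f(\theta,t)$ at those points. Let $g_1,g_2,\dots$ enumerate the functions
$$\varphi\mapsto g(\varphi(y_0),\dots,\varphi(y_d),\lambda J^*\varphi),$$
where $(y_0,\dots,y_d)$ runs through a countable dense subset of $X^m$ and $\lambda$ through the positive rationals. Each $g_n$ is the support function of a bounded subset of $X$. For sufficiently small $c_n>0$,
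$$\|\varphi\|+\sum_nc_n(g_n(\varphi)+g_n(-\varphi))$$
is therefore dual to an equivalent norm on $X$. From now on we use these two norms.

(a) The points of strong subdifferentiability form a Borel cone $\Sigma$. Suppose that it has positive measure in an $m$-dimensional subspace $E$. By Lebesgue's density theorem, $E$ has a basis $\varphi_0,\dots,\varphi_d$ such that
$$\varphi_\theta:=\varphi_0+\sum_l\theta^{(l)}\varphi_l\in\Sigma$$
for more than half of the points $\theta\in[0,1]^d$. This proportion equals that of $\Sigma$ in the corresponding pyramid with apex $0$, so it depends continuously on the basis. We may thus assume that the basis is biorthogonal to one of our tuples $(y_0,\dots,y_d)$.

For small rational $\lambda$, Lemma 7 applies to $t(\theta)=\lambda J^*\varphi_\theta$. Hence (27) holds for some $\theta$ with $\varphi:=\varphi_\theta\in\Sigma$. Since $\psi_j(y_l)\to0$, the corresponding $g_n$ satisfies
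$$\limsup_j\,[g_n(\varphi+\delta\psi_j)-g_n(\varphi)]\ge\varepsilon\lambda\delta,\qquad \limsup_jg_n'(\varphi;\psi_j)\le0\tag{28}$$
for all small $\delta$. So $g_n$ is not strongly subdifferentiable at $\varphi$, and neither is the norm. This is a contradiction.

(b) Let $U$ be the unit ball of $X$, and put $F(\varphi)=\{x\in U:\varphi(x)=\|\varphi\|\}$. Apply (a) to the span of the first $m$ rows of $B$. We find $v\ge0$ such that $\varphi=B^*v$ has norm $1$ and lies outside $\Sigma$. Thus there are $\tau>0$, $\delta_n\downarrow0$ and $\|\xi_n\|\le1$ with
$$\|\varphi+\delta_n\xi_n\|-1\ge\delta_n(\xi_n(x)+\tau)\qquad\text{for all } x\in F(\varphi).$$
Choose $x_n\in U$ which maximizes $\varphi+\delta_n\xi_n$ to within $\delta_n^2$. Then $\varphi(x_n)\to1$, and $\|x_n-x\|\ge\tau-\delta_n$ for all $x\in F(\varphi)$.

Pass to a subsequence with $Bx_n\to y$. After corrections tending to zero, we have $Bx_n=y$, $\|x_n\|\to1$ and $v\cdot y=1$. Let $K$ be either polyhedron with right-hand side $c$, and choose $z$ with $Bz=c+y$. Then $z-x_n\in K$, while $\varphi(z-x)\ge1$ for all $x\in K$. Hence $(z-x_n)$ is minimizing and $P_K(z)\subset z-F(\varphi)$. Either $P_K(z)$ is empty or this sequence stays away from it.

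(c) Every surjection onto $\mathbb R^m$ has a neighborhood $\mathcal U$ of surjections on which a single tuple $(y_l)$ and a single $\lambda$ serve in the application of Lemma 7 above. So (28) holds, with a fixed $n$, at some nonzero $\varphi=B^*v$ for each $B\in\mathcal U$. The remaining summands of the norm have a subgradient at $\varphi$, which lies in $X$ by reflexivity. Since $\psi_j\to0$ weak\*, we get, with $2\tau=c_n\varepsilon\lambda$,
$$\limsup_j\,(\|\varphi+\delta\psi_j\|-\|\varphi\|)\ge2\tau\delta\qquad\text{for small } \delta>0.$$
It follows that $\psi_j>\tau$ on $F(\varphi+\delta\psi_j)$ for infinitely many $j$. Rank-one perturbations of $B$ now show that
$$\mathcal U_N=\{B\in\mathcal U:\ \psi_j>\tau\text{ on } F(B^*v)\text{ for some } j\ge N,\ v\ne0\}$$
is dense in $\mathcal U$. It is open because $U$ is weakly compact.

Let $B\in\bigcap_N\mathcal U_N$, and suppose that $P_{\ker B}$ has a continuous selection $\pi$. Let $z$ run through the points at distance $1$ from $\ker B$ in a fixed complement of $\ker B$. The points $z-\pi(z)$ form a compact set which meets every $F(B^*v)$ with $v\ne0$. This is impossible, since $\psi_j\to0$ uniformly on compact sets. Countably many neighborhoods $\mathcal U$ cover the surjections, so (c) follows. ∎

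*Proof of Theorem 2.* Let $U$ be the unit ball of the given norm. We work in the open dense set of surjections. For $x\in U$, the Euclidean distance from $Bx$ to the boundary of $BU$ is
$$\rho_B(x)=\min_{|v|=1}(\|B^*v\|-v\cdot Bx).$$
For $\varepsilon>0$, let $\mathcal A_\varepsilon$ consist of those $B$ for which some set $\{x\in U:\rho_B(x)<\delta\}$, $\delta>0$, has a finite $\varepsilon$-net. The formula for $\rho_B$ shows that $\mathcal A_\varepsilon$ is open. We prove that it is dense.

If $B\notin\mathcal A_\varepsilon$, there is an $\varepsilon$-separated sequence $x_n\in U$ with $\rho_B(x_n)\to0$. We may assume that $x_n\to x$ weakly and $\|x_n-x\|\ge\varepsilon/2$. Take norming functionals for $x_n-x$, pass to a subsequence, and subtract the weak limit. This gives a weakly null sequence with $\|\psi_n\|\le2$ and $\lim\psi_n(x_n)\ge\varepsilon/2$. Let $v$ be an outer unit normal to $BU$ at its boundary point $Bx$, and put $B_n=B+\delta\psi_n(\cdot)v$, where $0<\delta\le1/2$.

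Let $V(B)$ be the volume of the Euclidean $1$-neighborhood of $BU$. The maps $B_n$ converge pointwise to $B$, and $B_nx_n\to Bx+\delta'v$ with $\delta\varepsilon/2\le\delta'\le1$. The unit ball about this limit protrudes from the $1$-neighborhood of $BU$ by at least a cap of height $\delta'$. Hence
$$\liminf V(B_n)\ge V(B)+C^{-1}(\delta\varepsilon)^{(m+1)/2}.\tag{29}$$

Fix a surjection $B_0$, and let $\Pi(B)$ be the sum of the $p$th powers of the norms $|\cdot|$ of the rows of $B-B_0$. By (2),
$$\limsup\Pi(B_n)\le\Pi(B)+C_1\delta^p,\tag{30}$$
with $C_1$ independent of $B$ and $\delta$. Suppose that a small neighborhood $\{\Pi\le r\}$ of $B_0$ misses $\mathcal A_\varepsilon$. For large $\lambda$, all near-maximizers of $V-\lambda\Pi$ on it have $\Pi\le r/2$. Fix such a $\lambda$ and then a small $\delta$. Since $p>(m+1)/2$, (29) and (30) increase $V-\lambda\Pi$ by a fixed positive amount from any near-maximizer, without leaving the neighborhood. This contradiction proves density.

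Next, for $\psi\in X^*$, let $\mathcal B_{\psi,\varepsilon}$ consist of those $B$ for which
$$|\psi(x-x')|<\varepsilon\qquad\text{whenever } x,x'\in U\text{ and } Bx=Bx'\in\partial(BU).$$
This set is open by weak compactness. It contains $B$ if $\psi$ is in the span of the rows of $B$. Otherwise $(B,\psi)U$ is a convex body in $\mathbb R^{m+1}$. By the Ewald–Larman–Rogers theorem, there are arbitrarily small $v\in\mathbb R^m$ such that no segment in its boundary is parallel to $(v,1)$. Then $B-\psi(\cdot)v\in\mathcal B_{\psi,\varepsilon}$. So this set is dense too.

Let $\varepsilon$ run through the positive rationals and $\psi$ through a countable dense set. A generic $B$ lies in all the sets above. Each of its nonempty row submatrices $B_I$ has the corresponding properties, since the hypothesis also holds for smaller $m$. Membership in all the sets $\mathcal B_{\psi,\varepsilon}$ implies that nearest points in $\{x:B_Ix=c_I\}$ are unique.

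Let $K$ be a polyhedron of such a $B$, and let $(x_n)$ be minimizing for $z\notin K$. Since $K+\ker B=K$,
$$\rho_B\big((z-x_n)/\|z-x_n\|\big)\to0.$$
So $(x_n)$ is relatively compact. It remains to prove uniqueness for $K=\{x:Bx\le c\}$. Let $x,x'\in P_K(z)$, and let $I$ be the nonempty set of constraints active at their midpoint. Both points satisfy these constraints with equality. The midpoint is a local, hence global, nearest point to $z$ in $\{x:B_Ix=c_I\}$. Therefore $x=x'$. ∎

*Proof of Corollary 3.* Let $q'$ be conjugate to $q$. Inequality (2) holds in $\ell_{q'}$ with $p=q'$. It holds in $L_{q'}$ with $p=\min\{q',2\}$, because that space has modulus of smoothness of power type $p$; see [3]. So Theorem 2 gives (i) $\Rightarrow$ (ii), and (ii) implies (iii) and (iv). If $q\ge q_m$, the inclusion of $\ell_{q_m}$ in $\ell_q$ is not compact. Also, $L_q[0,1]$ contains copies of $\ell_q$ and $\ell_2$. Thus, when (i) fails, Theorem 1 shows that (iii) and (iv) fail. ∎

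*Proof of Corollary 4.* For the first assertion, take the dual norm of Theorem 1 with $X=\ell_2$ and $m=3$. For the second, regard a given norm as a dual norm, and take $B$ from Theorem 2 with $m=2$. All but countably many unit vectors $v\in\mathbb R^2$ expose a single point $y$ of $BU$. A maximizing sequence for $B^*v$ on $U$ is then, up to corrections tending to zero, minimizing for $0$ in $\{x:Bx=y\}$. Hence it converges. By Šmulian's criterion [3], the norm is Fréchet differentiable at all positive multiples of $B^*v$. ∎

*Remarks.* For one constraint there is no threshold. Asplund's theorem [1] and Šmulian's criterion show that, in any separable reflexive space, a generic functional has a strongly Chebyshev kernel. In finite dimensions, Zalgaller [14] extended the result of [4] and obtained Chebyshev subspaces of every dimension. The uniqueness part of Theorem 2 is an argument of that kind.

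Brown [2] constructed a strictly convex reflexive space with one subspace of codimension two whose metric projection is discontinuous. Theorem 2 shows that such subspaces are exceptional in any renorming of $\ell_2$. By Theorem 1(c), discontinuity can be generic in codimension three in a renorming of $\ell_2$, and in codimension two in a renorming of $\ell_3$. Read [13] renormed $c_0$ so that no subspace of codimension two is proximinal. That obstruction is absent in reflexive spaces, where nearest points always exist. The link between strong proximinality and strong subdifferentiability, used in Theorem 1(b), is due to Godefroy and Indumathi [5].

The closest earlier construction known to us is that of Matoušek and Matoušková [11], extended to separable superreflexive spaces in [12]. They obtained a norm on $\ell_2$ which is Fréchet differentiable only on an Aronszajn null set. The idea of adding corners in new coordinate directions, and then estimating the part of a finite-dimensional section that these corners affect, comes from their work. Corollary 4 identifies the least dimension in which all linear sections can be null. Thresholds relating dimension to asymptotic smoothness occur, for curved surfaces, in the work of Lindenstrauss, Preiss and Tišer [10]. The exponential weight in the amplitude step was suggested by Jones's damping of Carleson sums [7], and the spreading of a perturbation over many scales by the construction of Kalton and Peck [8].

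Theorems 1 and 2 give complete answers for $\ell_q$ and $L_q[0,1]$, but we do not claim that their hypotheses cover all separable reflexive spaces. Also, while Theorem 1(b) concerns every surjection, Theorem 1(c) is proved only for generic ones.

## REFERENCES

1. E. ASPLUND, Fréchet differentiability of convex functions, *Acta Math.* **121** (1968), 31–47.
2. A. L. BROWN, A rotund reflexive space having a subspace of codimension two with a discontinuous metric projection, *Michigan Math. J.* **21** (1974), 145–151.
3. R. DEVILLE, G. GODEFROY, AND V. ZIZLER, "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
4. G. EWALD, D. G. LARMAN, AND C. A. ROGERS, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17** (1970), 1–20.
5. G. GODEFROY AND V. INDUMATHI, Strong proximinality and polyhedral spaces, *Rev. Mat. Complut.* **14** (2001), 105–125.
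6. A. J. HOFFMAN, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
7. P. W. JONES, $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane, *Acta Math.* **150** (1983), 137–152.
8. N. J. KALTON AND N. T. PECK, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* **255** (1979), 1–30.
9. W. LI, A. J. Hoffman's theorem and metric projections in polyhedral spaces, *J. Approx. Theory* **75** (1993), 107–111.
10. J. LINDENSTRAUSS, D. PREISS, AND J. TIŠER, "Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces," Princeton Univ. Press, Princeton, NJ, 2012.
11. J. MATOUŠEK AND E. MATOUŠKOVÁ, A highly non-smooth norm on Hilbert space, *Israel J. Math.* **112** (1999), 1–27.
12. E. MATOUŠKOVÁ, An almost nowhere Fréchet smooth norm on superreflexive spaces, *Studia Math.* **133** (1999), 93–99.
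13. C. J. READ, Banach spaces with no proximinal subspaces of codimension 2, *Israel J. Math.* **223** (2018), 493–504.
14. V. A. ZALGALLER, $k$-dimensional directions singular for a convex body $F$ in $R^n$, *Zap. Nauchn. Sem. LOMI* **27** (1972), 67–72.
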